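# Norms and Dot Products as Tests for Gaussianity: Counterexamples and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Vershynin showed that the standard gaussian distribution on $\mathbb R^n$ is identified by two scalar laws: that of the norm, and that of the dot product of two independent copies. This test underlies their algorithm for Non-Gaussian Component Analysis. They asked whether the dot product alone is enough.

We determine how far the test can be improved in three directions. First, the answer to their question is negative in every dimension $n\ge2$, even for isotropic, strongly log-concave vectors. Second, we find the sharp stability of the test: to certify that all planar projections are $\delta$-close to gaussian, the two laws must be known to accuracy $(2+n\delta^2)^{-\Theta(1/\delta^2)}$. Third, a regular rotationally invariant density $e^{-V(\|x\|_2)}$ is identified by the two laws if and only if $\int^\infty V(r)r^{-2}dr=\infty$. In particular, no multivariate Student distribution is. The last two results come from an exact cancellation identity between spherical harmonics of different degrees.

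## 1 Introduction

### 1.1 The first gaussian test

Let $X$ be a random vector in $\mathbb R^n$ and let $g$ be a standard gaussian vector. Primes denote independent copies. The *first gaussian test* of Tan and Vershynin [13, Theorem 2.1] is the implication
$$\|X\|_2\overset d=\|g\|_2\quad\text{and}\quad\langle X,X'\rangle\overset d=\langle g,g'\rangle\qquad\Longrightarrow\qquad X\overset d=g.\tag{1.1}$$
It was designed for Non-Gaussian Component Analysis (NGCA), where one has to find the subspace $E$ in the following model.

**Definition 1.1** (Isotropic NGCA model). The vector $X$ is centered, has identity covariance, and splits into independent components $X=(\tilde X,g)\in E\oplus E^\perp$, the second of which is gaussian. We write $d=\dim E$.

Their algorithm, Reweighted PCA, looks for outlying eigenvalues of two matrices, one for each hypothesis in (1.1):
$$\Phi_{X,\alpha}=\frac{\mathbb E\,e^{-\alpha\|X\|_2^2}XX^T}{\mathbb E\,e^{-\alpha\|X\|_2^2}},\qquad\Psi_{X,\alpha}=\frac{\mathbb E\,e^{-\alpha\langle X,X'\rangle}X(X')^T}{\mathbb E\,e^{-\alpha\langle X,X'\rangle}}.$$

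The proof of (1.1) uses only the moments of the two laws, so one may hope that the full laws give more. Can the hypothesis on the norm be dropped? Is the test stable, at a polynomial rate, in a metric that can be estimated from data? Does it work for rotationally invariant distributions with heavy tails? The first question is posed in [13, Section 6.1]. We answer all three.

### 1.2 Previous work on the test

The test grew out of Tan's work on eccentricity tensors [12]. The argument there identifies every *subexponential* rotationally invariant distribution from its norm and dot product; see also [13, Theorem 3.2]. A robust version, stated in terms of individual moments, is [13, Theorem 2.3]. Jiang and Pham [6] use the Kolmogorov distance between dot product laws to test uniformity on the sphere, where the norm is constant. Goyal and Shetty [3] approach NGCA through entropy instead.

To our knowledge, the question about dot products alone has remained open. We also know of no stability rate for (1.1) in a probability metric, and of no rotationally invariant distribution that the two laws were shown not to identify.

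### 1.3 Related ideas in other contexts

Steck [10] showed that the law of the ratio of two independent copies does not characterize the normal law. For Cramér's characterization, Sapogov [9] proved stability at the rate $(\log\frac1\epsilon)^{-1/2}$, and Maloshevskii [8] proved that this rate is optimal. We find the same rate in fixed dimension. Our dependence on the dimension comes from matching moments, the device behind the statistical query lower bounds of [2].

Our tail criterion is the Krein integral from the moment problem; see [7]. A related threshold occurs for Cramér–Wold theorems [1]. We borrow Ingham's construction of rapidly decaying band-limited functions [5], as well as the classical diagonalization of the kernel $|\langle\theta,\theta'\rangle|^s$ by spherical harmonics [4].

## 2 Main results

On the line, $\mathbb E(XX')^k=(\mathbb EX^k)^2$, so the dot product does characterize the gaussian. This is the only dimension in which it does.

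**Theorem 2.1** (Dot products alone do not suffice). *Let $2\le d\le n$, $k\in\mathbb N$ and $\epsilon\in(0,1)$. There is a subgaussian vector $X$ following the isotropic NGCA model with $\dim E=d$ such that:*

a) *$\langle X,X'\rangle\overset d=\langle g,g'\rangle$, and $\Psi_{X,\alpha}=\Psi_{g,\alpha}$ for all $|\alpha|<1$;*

b) *no marginal $\langle X,v\rangle$ with $v\in E\setminus\{0\}$ is gaussian;*

c) *$X$ has a density $e^{-U}$ with $(1-\epsilon)I_n\preceq\nabla^2U\preceq(1+\epsilon)I_n$, and its moments of order at most $k$ are those of $g$.*

Examples in [13] show that the norm and the matrix $\Phi$ do not suffice by themselves. So neither half of the test, or of the algorithm, can be removed.

We next ask what happens when both hypotheses hold approximately. Let $d_K$ and $d_{TV}$ denote the Kolmogorov and total variation distances. We measure non-gaussianness by
$$\Delta(X):=\sup_{P,f}\,|\mathbb Ef(PX)-\mathbb Ef(Pg)|,$$
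where $P$ ranges over $2\times n$ matrices with orthonormal rows and $f$ over $1$-Lipschitz functions from $\mathbb R^2$ to $[-1,1]$.

**Theorem 2.2** (Sharp stability). *There are absolute constants $C,c>0$ such that the following hold for all $n\ge2$ and $0<\delta\le c$.*

a) *Let $X$ be any random vector in $\mathbb R^n$. If $d_K(\|X\|_2,\|g\|_2)$ and $d_K(\langle X,X'\rangle,\langle g,g'\rangle)$ are both at most $(2+n\delta^2)^{-C/\delta^2}$, then $\Delta(X)\le\delta$.*

b) *There is a vector $X$ following the isotropic NGCA model with $d=2$, whose density is between $\frac12$ and $\frac32$ times that of $g$, such that*
$$\|X\|_2\overset d=\|g\|_2,\qquad d_{TV}(\langle X,X'\rangle,\langle g,g'\rangle)\le(2+n\delta^2)^{-c/\delta^2},\qquad\Delta(X)\ge\delta.$$

Part a) needs no assumption on the moments or tails of $X$. In each fixed dimension $n\ge2$, the theorem says that the modulus of stability has exact order $(\log\frac1\epsilon)^{-1/2}$. It also gives a lower bound that does not depend on any model of computation.

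**Corollary 2.3** (Sample complexity). *Consider tests that observe $N$ copies of $\|X\|_2$ and $N$ copies of $\langle X,X'\rangle$, all independent. For $n\ge2$ and $\delta\le c$, the least $N$ for which such a test distinguishes $X\overset d=g$ from $\Delta(X)\ge\delta$, with error probability at most $1/3$, is $(2+n\delta^2)^{\Theta(1/\delta^2)}$.*

In the plane this is $\exp(\Theta(\delta^{-2}))$. A test that sees the points themselves needs only polynomially many.

Our last result finds the range of distributions for which the test is valid.

**Theorem 2.4** (Sharp tail condition). *Let $n\ge2$ and let $Y$ have density $e^{-V(\|x\|_2)}$ on $\mathbb R^n$. Assume that $V:[0,\infty)\to\mathbb R$ is continuous and nondecreasing, and that $V(e^y)$ is convex in $y$. Then the following are equivalent:*

a) *Every $X$ in $\mathbb R^n$ with $\|X\|_2\overset d=\|Y\|_2$ and $\langle X,X'\rangle\overset d=\langle Y,Y'\rangle$ satisfies $X\overset d=Y$.*

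b) $\displaystyle\int_1^\infty V(r)\,r^{-2}\,dr=\infty$.

*If* b) *fails, there is a counterexample $X$ whose density is between $\frac12$ and $\frac32$ times that of $Y$.*

For densities proportional to $e^{-\|x\|_2^\beta}$, the test is therefore valid exactly when $\beta\ge1$. It fails for Student distributions with any number of degrees of freedom.

The failure does not follow just from indeterminacy of the moment problem. Indeed, on the line the test is always valid: if $XX'$ is symmetric, then $(\mathbb E\,\mathrm{sgn}(X)|X|^{it})^2=0$ for all real $t$, so $X$ is symmetric. A counterexample must match the entire law of the dot product, and this is a quadratic equation for its density.

### 2.1 Organization of paper and notation

Section 3 proves the cancellation identity. Sections 4, 5 and 6 prove Theorems 2.1, 2.2 and 2.4. Some estimates are deferred to the appendices.

We write $g_n$ and $\gamma_n$ for the standard gaussian vector in $\mathbb R^n$ and its density. The sphere $S^{n-1}$ carries the uniform probability measure, and $\omega$ is its surface area. The complex variable $z$ is always written $z=\sigma+it$, and $\sigma_+=\max\{\sigma,0\}$. Constants $C,c>0$ may change from line to line. They are absolute in Section 5 and Appendix B.

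## 3 A cancellation identity for dot products

For real integrable functions $w,w'$ on $\mathbb R^n$, let $B(w,w')$ be the image of the signed measure $w(x)w'(x')\,dx\,dx'$ under the dot product. Put $B(w)=B(w,w)$. Its total variation norm satisfies $\|B(w)\|\le\|w\|_1^2$. If $X$ has density $p$, then $B(p)$ is the law of $\langle X,X'\rangle$.

Call $w$ *balanced* if it has mean zero on every sphere centered at the origin. Adding a balanced function to a density does not change the law of the norm. If $Y$ is rotationally invariant with density $p$, the law of $\langle Y,x\rangle$ depends only on $\|x\|_2$. Hence $B(p,w)=0$ for balanced $w$, and
$$B(p+w)=B(p)+B(w).\tag{3.1}$$

The same observation gives $\mathbb E\langle X,Y\rangle^m=\mathbb E\|X\|_2^m\,\mathbb EY_1^m$ when $Y$ is rotationally invariant and independent of $X$. Expanding the square yields the identity behind [12, 13]:
$$\|\mathbb EX^{\otimes m}-\mathbb EY^{\otimes m}\|_2^2=\mathbb E\langle X,X'\rangle^m-\mathbb E\langle Y,Y'\rangle^m-2\big(\mathbb E\|X\|_2^m-\mathbb E\|Y\|_2^m\big)\mathbb EY_1^m.\tag{3.2}$$

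In view of (3.1), we want a large balanced $w$ for which $B(w)$ is small or zero. The integer moments of $B(w)$ are squared norms of tensors, so they show no cancellation. We work with complex moments instead.

By the Funk–Hecke theorem [4], for $\operatorname{Re}s\ge0$ there are numbers $\lambda_\ell(s)$ such that every spherical harmonic $H$ of degree $\ell$ satisfies
$$\int_{S^{n-1}}|\langle\theta,\theta'\rangle|^sH(\theta')\,d\theta'=\lambda_\ell(s)H(\theta).\tag{3.3}$$
Let $H_\ell$ be the harmonic $\operatorname{Re}(\theta_1+i\theta_2)^\ell$, normalized in $L^2(S^{n-1})$. The next lemma is classical, and a proof is included in Appendix A.

**Lemma 3.1** (Eigenvalues). *For even $\ell\ge0$, we have $(s+n+\ell)\lambda_{\ell+2}(s)=(s-\ell)\lambda_\ell(s)$. Also, $\|H_\ell\|_\infty\le C_n(1+\ell)^n$.*

We normalize the Mellin transform as
$$\tilde u(z)=\int_0^\infty u(r)\,r^{z+n/2-1}dr.$$

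**Lemma 3.2** (Mellin formula). *Let $w(r\theta)=\sum_ju_j(r)F_j(\theta)$ be a finite sum. Assume that $u_j\in L^1(r^{n-1}dr)$ are real and that $F_j$ are real normalized harmonics of distinct even degrees $\ell_j$. Then for $s\in i\mathbb R$,*
$$\int|x|^s\,dB(w)(x)=\omega^2\sum_j\lambda_{\ell_j}(s)\,\tilde u_j(s+n/2)^2,$$
*and these values determine $B(w)$.*

*Proof.* Integrate in polar coordinates, and use (3.3) and the orthogonality of the $F_j$. The measure $B(w)$ is symmetric and has no atom at $0$. It is therefore determined by its image under $\log|x|$, whose Fourier transform we have just computed. ∎

Fix an even $\ell_0\ge2$. Set $\ell_j=\ell_0+2j$ and $a_j=\ell_j+n/2$, and define
$$Q_j(z)=\prod_{m=0}^{j-1}\frac z{z-a_m},\qquad q_0=Q_0=1,\qquad q_{j+1}=Q_{j+1}-Q_j=\frac{a_j}{z-a_j}\,Q_j.$$

**Lemma 3.3** (Cancellation). *Let $u$ be real and continuous on $(0,\infty)$. Suppose that $\tilde u(z)$ converges absolutely for $\sigma>-n/2$, and is $O(|t|^{-2})$ as $|t|\to\infty$, locally uniformly in $\sigma$. Suppose also that $\tilde u(a_0)=\dots=\tilde u(a_{J-1})=0$. For $0\le j\le J$ define*
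$$u_j(r)=\frac1{2\pi}\int_{\mathbb R}q_j(z)\,\tilde u(z)\,r^{-z-n/2}\,dt.\tag{3.4}$$
*Then $u_j$ is real and does not depend on $\sigma>-n/2$. Moreover $\tilde u_j=q_j\tilde u$, $u_0=u$, and*
$$B\Big(\sum_{j=0}^Ju_jH_{\ell_j}\Big)=B\big(U_JH_{\ell_J}\big),\qquad\text{where }U_J=\sum_{j=0}^Ju_j\text{ and }\tilde U_J=Q_J\tilde u.\tag{3.5}$$

*Proof.* The zeros of $\tilde u$ cancel the simple poles of $q_j$, and $q_j$ is bounded at infinity. By Cauchy's theorem, (3.4) does not depend on $\sigma$. Thus $u_j(r)=O(r^{-\sigma-n/2})$ for every $\sigma>-n/2$, and Mellin inversion gives $\tilde u_j=q_j\tilde u$ and $u_0=u$. The function $u_j$ is real because $q_j\tilde u$ is real on the real axis.

Put $z=s+n/2$ with $s\in i\mathbb R$. By Lemma 3.2, it suffices to prove
$$\sum_{j=0}^J\lambda_{\ell_j}q_j^2=\lambda_{\ell_J}Q_J^2.$$
This is clear for $J=0$. Lemma 3.1 reads $(z+a_j)\lambda_{\ell_{j+1}}=(z-a_j)\lambda_{\ell_j}$. Hence
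$$\lambda_{\ell_j}Q_j^2+\lambda_{\ell_{j+1}}q_{j+1}^2=\lambda_{\ell_{j+1}}Q_j^2\,\frac{(z+a_j)(z-a_j)+a_j^2}{(z-a_j)^2}=\lambda_{\ell_{j+1}}Q_{j+1}^2,$$
which is the induction step. ∎

The summands on the left of (3.5) are orthogonal, so their sum is at least as large in $L^2$ as the first one. On the right, the same radial functions multiply a single harmonic and are free to cancel. They do cancel, because $Q_J\to0$. Each step uses up one vanishing moment of $u$.

**Lemma 3.4** (Multiplier bounds).

a) *If $|\sigma-a_m|\ge1$ for all $m$, then $|Q_j(z)|\le e^{2\sigma_+}\min\{1,2^{2|z|+1-j}\}$. Consequently, for every $\kappa\ge0$,*
$$\sum_{j\ge0}(1+j)^\kappa|q_j(z)|\le C_\kappa\,e^{2\sigma_+}(1+|z|)^{\kappa+1}.$$

b) *If $|\sigma|\le a_0/4$, then $\displaystyle|Q_j(z)|^2\le\prod_{m<j}\frac{|z|^2}{|z|^2+a_m^2/2}$.*

*Proof.* See Appendix A. ∎

## 4 Proof that dot products alone do not suffice

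Here the law of the norm is free, so a single harmonic is enough. We cancel its contribution by a radial correction, obtained as a convolution square root.

*Proof of Theorem 2.1.* We may assume $d=n$. Indeed, appending independent gaussian coordinates preserves all three conclusions, and $\Psi$ becomes block diagonal [13, Lemma 4.1]. Write $\gamma=\gamma_n$.

**The construction.** Let $\ell>k$ be a multiple of $4$, and let
$$H(x)=c_H\sum_{j<m}\operatorname{Re}(x_j+ix_m)^\ell.$$
This polynomial is harmonic and invariant under signed permutations of the coordinates. Since $H(e_1)=c_H(n-1)$, we can choose $c_H>0$ so that $H$ has norm one in $L^2(S^{n-1})$.

For a signed measure $\nu$ on $[0,\infty)$, put
$$T_\nu f(x)=\int e^{ny}f(e^yx)\,d\nu(y),\qquad L\nu(s)=\int e^{-sy}d\nu(y),\qquad\|\nu\|_*=\int e^{(n+2)y}d|\nu|(y).$$
The measures with $\|\nu\|_*<\infty$ form a Banach algebra under convolution. Define
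$$P_0(s)=\prod_{m=0}^{\ell/2-1}(s-2m),\qquad P_1(s)=\prod_{m=0}^{\ell/2-1}(s+n+2m).$$
Fix a smooth probability density $\psi$ supported in $[2,3]$, and let $\beta=(P_0P_1)(\frac d{dy})(\psi*\psi)$. Then $\beta$ is supported in $[4,6]$ and $L\beta=P_0P_1(L\psi)^2$. In particular $\beta\ne0$.

For small $\eta>0$, the series
$$\nu=\sum_{j\ge0}\binom{1/2}j(-\eta^2)^j\beta^{*j}$$
converges in the algebra. The measure $\nu-\delta_0$ is supported in $[4,\infty)$, and $\|\nu-\delta_0\|_*=O(\eta^2)$. Furthermore,
$$(L\nu)^2+\eta^2P_0P_1(L\psi)^2=1,\qquad L\nu(0)=L\nu(2)=\dots=L\nu(\ell-2)=1.\tag{4.1}$$
We take $X$ to have the density
$$p=T_\nu\gamma+\eta\,T_\psi(H\gamma).$$

**Part c).** Write $E_y(x)=\exp(-(e^{2y}-1)\|x\|_2^2/2)$. Then
$$\frac p\gamma-1=\int e^{ny}E_y\,d(\nu-\delta_0)(y)+\eta H\int_2^3e^{(n+\ell)y}E_y\,\psi(y)\,dy.$$
The derivatives of $E_y$ of order at most two are bounded by $Ce^{2y}$. Those of $HE_y$ are bounded uniformly for $y\in[2,3]$. Hence $\|p/\gamma-1\|_{C^2}=O(\eta)$. For small $\eta$, this gives $\gamma/2\le p\le2\gamma$ and the bounds on $\nabla^2U$.

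Let $F$ be a homogeneous polynomial of degree $m<\ell$. It is orthogonal to $H$ on spheres, so $\int Fp=L\nu(m)\int F\gamma$. This equals $\int F\gamma$, by (4.1) if $m$ is even and by symmetry if $m$ is odd. Thus $p$ is an isotropic probability density with the required moments.

**Part a).** Let $G(s)=\mathbb E\|g\|_2^s$. We have $G(s+\ell)=P_1(s)G(s)$, and Lemma 3.1 gives $\lambda_\ell=\lambda_0P_0/P_1$. By Lemma 3.2 and (4.1), for $s\in i\mathbb R$,
$$\mathbb E|\langle X,X'\rangle|^s=\lambda_0\,(G\,L\nu)^2+\eta^2\lambda_\ell\,(P_1G\,L\psi)^2=\lambda_0G^2=\mathbb E|\langle g,g'\rangle|^s.$$
So the two dot products have the same law.

Since $p\le2\gamma$, the matrix $\Psi_{X,\alpha}$ exists for $|\alpha|<1$. It commutes with all signed permutations, so it is a multiple of the identity. Its trace depends only on the law of $\langle X,X'\rangle$. Hence $\Psi_{X,\alpha}=\Psi_{g,\alpha}$.

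**Part b).** For a unit vector $v$ and real $s\ge0$, formula (3.3) gives
$$\mathbb E|\langle X,v\rangle|^s=\mathbb E|g_1|^s\,\big[L\nu(s)+\eta H(v)P_0(s)L\psi(s)\big].\tag{4.2}$$
Suppose $\langle X,v\rangle$ is gaussian. By isotropy it is standard, so the bracket is identically $1$. Uniqueness of Laplace transforms gives
$$\nu-\delta_0=-\eta H(v)\,P_0(\tfrac d{dy})\psi.$$
The two sides are supported in $[4,\infty)$ and $[2,3]$ respectively, so $\nu=\delta_0$. This contradicts $\nu*\nu=\delta_0-\eta^2\beta$. ∎

**Remark 4.1** (The square in the robust test is needed). By [13, Theorem 2.3], a small gap $D$ in the $\ell$-th moment of a marginal forces a gap of at least $c_\ell D^2$ in the $\ell$-th moment of the norm or of the dot product. In our example, (4.2) shows that $D$ has order $\eta$. The gap for the dot product is $0$, and the gap for the norm is $G(\ell)|L\nu(\ell)-1|=O(\eta^2)$. So the exponent $2$ cannot be lowered.

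**Remark 4.2** (Without isotropy). If one gives up the NGCA model, there is a degenerate example. We have $|\langle g,g'\rangle|\overset d=\|g\|_2|g_1'|$, and logarithms of gamma variables are infinitely divisible [11]. Hence $|\langle g,g'\rangle|\overset d=RR'$ for some positive random variable $R$. The vector $\pm Re_1$, with an independent random sign, has the gaussian dot product law.

## 5 Proof of sharp stability

### 5.1 The upper bound

*Proof of Theorem 2.2 a).* Let $k$ be a large even integer and put $\epsilon=(2+n/k)^{-20k}$. We show that $\Delta(X)\le C_1/\sqrt k$ whenever both Kolmogorov distances are at most $\epsilon$, where $C_1\ge1$ is absolute. The theorem follows by taking the least even $k\ge C_1^2/\delta^2$.

**Truncation.** Let $R=\sqrt n+\sqrt{2\log(1/\epsilon)}$. Then $\mathbb P(\|g\|_2>R)\le\epsilon$, $\mathbb P(\|X\|_2>R)\le2\epsilon$, and $R^2/k\le120(2+n/k)$. Put $\bar X=X1_{\{\|X\|_2\le R\}}$, and define $\bar g$ in the same way.

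For the truncated vectors, the two Kolmogorov distances are at most $4\epsilon$ and $7\epsilon$. Integrating by parts, the $m$-th moments of the norms differ by at most $4\epsilon R^m$, and those of the dot products by at most $14\epsilon R^{2m}$. By (3.2), for every unit vector $v$,
$$|\mathbb E\langle\bar X,v\rangle^m-\mathbb E\langle\bar g,v\rangle^m|\le5\sqrt\epsilon\,R^m.\tag{5.1}$$

**Characteristic functions.** Let $T=\sqrt k/5$. For $\|\xi\|_2\le T$, Taylor's formula and (5.1) give
$$|\mathbb Ee^{i\langle\bar X,\xi\rangle}-\mathbb Ee^{i\langle\bar g,\xi\rangle}|\le5\sqrt\epsilon\sum_{m\le k}\frac{(TR)^m}{m!}+\frac{2T^k\,\mathbb Eg_1^k}{k!}\le3e^{-k}.\tag{5.2}$$
To check the last inequality, note that
$$\sum_{m\le k}\frac{(TR)^m}{m!}\le e^k(1+TR/k)^k\le\big(120e^2(2+n/k)\big)^{k/2}.$$
So the first term in (5.2) is at most $e^{-k}$. The second is at most $2(eT^2/k)^{k/2}\le2e^{-k}$. The bound on the first term also shows that $\sqrt\epsilon R^2\le1$. By (5.1), we get $\mathbb E\|P\bar X\|_2^2\le12$ for every $P$.

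**Smoothing.** Fix $P$ and $f$ as in the definition of $\Delta$. Multiply $f$ by a $1$-Lipschitz cutoff that equals $1$ on the disc of radius $k$ and vanishes outside the disc of radius $k+1$. By Chebyshev's inequality, its expectations at $P\bar X$ and $P\bar g$ change by at most $C/k^2$.

Next convolve with $T^2K(T\,\cdot)$. Here $K$ is a fixed probability density on $\mathbb R^2$ with finite first moment, whose Fourier transform is supported in the unit disc. This changes the function by at most $C/T$ uniformly. By Fourier inversion and (5.2), the expectations of the resulting function at $P\bar X$ and $P\bar g$ differ by at most $Ck^2T^2e^{-k}$. Undoing the truncation costs at most $6\epsilon$. These errors add up to at most $C_1/\sqrt k$. ∎

### 5.2 The lower bound

The main step takes place in the plane. Let $k$ be a sufficiently large odd integer, put $\tau=\sqrt k$, and define
$$b(\xi)=(\xi/\tau)^ke^{-(\xi^2-k)/2},\qquad u(r)=\int_0^\infty b(\xi)\sin(r\xi)\,d\xi.$$
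Thus $u$ is an odd entire function, proportional to the $k$-th derivative of $e^{-r^2/2}$. In the plane, $\tilde u(z)=\int_0^\infty u(r)r^zdr$.

**Lemma 5.1** (The starting function).

a) *$\tilde u(a)=0$ for all odd integers $0<a<k$.*

b) *$u(r)=\sqrt\pi\,e^{-r^2/4}\sin(\tau r)+o(1)$ as $k\to\infty$, uniformly in $r\in\mathbb R$.*

c) *$|u(re^{i\phi})|\le Ce^{-r^2/8+4k\phi^2}$ for $r\ge0$ and $|\phi|\le1/10$.*

d) *For $\sigma>-1$ and $|\phi|\le1/10$, we have $\tilde u(z)=e^{i\phi(z+1)}\int_0^\infty u(re^{i\phi})r^zdr$. Consequently,*
$$|\tilde u(z)|\le Ce^{-|\phi t|+4k\phi^2}\int_0^\infty r^\sigma e^{-r^2/8}dr.$$

*Proof.* See Appendix B. ∎

Apply Lemma 3.3 in dimension $2$, with an even $\ell_0\in[4\tau,4\tau+2]$ and $J=\lfloor k/4\rfloor$. Its hypotheses hold because $a_0,\dots,a_J$ are odd integers below $k$. Let
$$w=\sum_{j=0}^Ju_jH_{\ell_j}.$$
This function is balanced. The choice $\ell_0\approx4\sqrt k$ makes the constants in the next lemma independent of $k$.

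**Lemma 5.2** (Gaussian envelope). *We have $|w(x)|\le Ce^{-c\|x\|_2^2}$.*

*Proof.* In the plane $\|H_{\ell_j}\|_\infty=\sqrt2$, so it suffices to bound $S(r)=\sum_j|u_j(r)|$.

Suppose first that $r^2\ge\tau$. In (3.4) take $\sigma=m-1$, where $m$ is a positive odd integer. Lemma 3.4 a) and Lemma 5.1 d) with $\phi=1/\tau$ give
$$S(r)\le e^{2m}r^{-m}(Cm)^{m/2}\int_{\mathbb R}(m+|t|)e^{-|t|/\tau}dt\le k\,(C_0m/r^2)^{m/2}.$$
Choose the largest odd $m\le r^2/(eC_0)$. Since $k\le r^4$, we get $S(r)\le Ce^{-cr^2}$.

Now suppose that $r^2\le\tau$. Let $v(r)=u(re^{i/\tau})+u(re^{-i/\tau})$. By Lemma 5.1,
$$|v(r)|\le Ce^{-r^2/8},\qquad\tilde v(z)=2\cos\Big(\frac{z+1}\tau\Big)\tilde u(z).$$
On the strip $|\sigma+1|\le\tau/2$, the cosine has modulus at least $ce^{|t|/\tau}$. On the same strip $|\sigma|\le\tau\le a_0/4$, so the $q_j$ are holomorphic there, and Lemma 3.4 b) gives
$$\sum_j|q_j(z)|\le2\sum_{j\ge0}\Big(1+\frac8{1+t^2/\tau^2}\Big)^{-j/2}\le C(1+t^2/\tau^2).$$
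Define
$$K_j(\rho)=\frac1{2\pi}\int_{\mathbb R}\frac{q_j(z)}{2\cos((z+1)/\tau)}\,\rho^{-z-1}dt,$$
with $z$ on any vertical line in the strip. Using the two boundary lines, we find
$$\sum_j|K_j(\rho)|\le C\tau\min\{\rho,1/\rho\}^{\tau/2}.$$
Comparing Mellin transforms on the line $\sigma=0$ shows that $u_j(r)=\int_0^\infty K_j(\rho)v(r/\rho)\,d\rho/\rho$. Splitting this integral at $\rho=2$ gives
$$S(r)\le C\big(e^{-r^2/32}+2^{-\tau/2}\big)\le Ce^{-r^2/32}.\qquad∎$$

**Lemma 5.3** (The perturbation is nearly invisible). *We have $\|B(w)\|\le e^{-ck}$. Moreover, all moments of $w$ and of $B(w)$ of order at most $k-2$ vanish.*

*Proof.* Let $\sigma\in\{0,2\}$. If $|t|\le k$, then $|z|\le2k$, and $a_m\ge k/5$ for all $m\ge J/2$. Hence $|Q_J(z)|\le e^{-ck}$ by Lemma 3.4 b), while $|\tilde u(z)|\le C$. If $|t|>k$, then $|Q_J(z)|\le1$, and Lemma 5.1 d) with $\phi=1/10$ gives $|\tilde u(z)|\le Ce^{-|t|/20}$.

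It follows that $\int|Q_J\tilde u|\,dt\le e^{-ck}$ on both lines, so
$$|U_J(r)|\le e^{-ck}\min\{r^{-1},r^{-3}\}.$$
By the cancellation identity (3.5), $\|B(w)\|\le\|U_JH_{\ell_J}\|_1^2\le e^{-ck}$.

Next, let $F$ be a homogeneous polynomial of degree $m\le k-2$. It is orthogonal to $H_{\ell_j}$ on circles unless $m$ is even and $m\ge\ell_j$. In that case the radial integral is $q_j(m+1)\tilde u(m+1)$. The point $m+1\ge a_j$ is not a pole of $q_j$, and $\tilde u$ vanishes there. So $\int Fw=0$. Taking $F(x)=\langle x,x'\rangle^m$ proves the claim about $B(w)$. ∎

**Lemma 5.4** (The perturbation is large). *There is a $1$-Lipschitz function $f:\mathbb R^2\to[-1,1]$ with $\int fw\ge c/\sqrt k$.*

*Proof.* Fix a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and let
$$f(r\theta)=c_0\tau^{-1}\chi(r)\sin(\tau r)H_{\ell_0}(\theta).$$
Since $\ell_0\le5\tau$, this function is $1$-Lipschitz and bounded by $1$ for a small absolute $c_0$. By orthogonality and Lemma 5.1 b),
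$$\int fw=\frac{2\pi c_0}\tau\Big(\sqrt\pi\int_1^2\chi(r)e^{-r^2/4}\sin^2(\tau r)\,r\,dr+o(1)\Big)\ge\frac c\tau.\qquad∎$$

*Proof of Theorem 2.2 b).* By Lemma 5.2, there are absolute constants $A\ge1\ge c_1>0$ such that $w_1(x)=c_1w(Ax)$ satisfies $|w_1|\le\gamma_2/2$. Let $\tilde X$ have density $\gamma_2+w_1$, and put $X=(\tilde X,g_{n-2})$ with independent components.

By Lemma 5.3, $X$ is centered and isotropic. Since $w_1$ is balanced, $\|X\|_2\overset d=\|g\|_2$. Lemma 5.4 gives $\Delta(X)\ge c_2/\sqrt k$ for an absolute $c_2\le1$. By (3.1), the laws of $\langle X,X'\rangle$ and $\langle g,g'\rangle$ differ by $B(w_1)*h$, where $h$ is the law of $\langle g_{n-2},g_{n-2}'\rangle$. We claim that
$$\|B(w_1)*h\|\le(2+n/k)^{-ck}.\tag{5.3}$$

For $n<8k$, this follows from Lemma 5.3. Suppose $n\ge8k$ and let $m=k-1$. The law $h$ is a mixture of centered normal laws with standard deviation $\|g_{n-2}\|_2$. Since $\|\gamma_1^{(m)}\|_1\le\sqrt{m!}$, its density satisfies
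$$\|h^{(m)}\|_1\le\sqrt{m!}\;\mathbb E\|g_{n-2}\|_2^{-m}=\frac{\sqrt{m!}}{(n-4)(n-6)\cdots(n-2-m)}\le(2k/n)^{m/2}.$$
The variable $\langle g_2,g_2'\rangle$ has density $e^{-|x|}/2$, so $\int|x|^md|B(w_1)|\le m!$. The moments of $B(w_1)$ of order below $m$ vanish. Applying Taylor's formula in $L^1$ to the translates of $h$, we get
$$\|B(w_1)*h\|\le\frac{\|h^{(m)}\|_1}{m!}\int|x|^m\,d|B(w_1)|\le(2k/n)^{m/2}\le(2+n/k)^{-m/4}.$$
This proves (5.3). To finish, take the largest odd $k\le c_2^2/\delta^2$. ∎

*Proof of Corollary 2.3.* If $\Delta(X)\ge\delta$, apply Theorem 2.2 a) with $\delta/2$. One of the two Kolmogorov distances then exceeds $\epsilon=(2+n\delta^2)^{-4C/\delta^2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions detect this from $O(\epsilon^{-2})$ samples.

Conversely, take the vector in Theorem 2.2 b). The law of the observations is within $N(2+n\delta^2)^{-c/\delta^2}$ of their law under $g$ in total variation. A successful test needs this distance to be at least $1/3$. ∎

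## 6 Proof of the sharp tail condition

In this section, constants may depend on $n$ and $V$. Let $N(r)\ge0$ be the right derivative of $V(e^y)$ at $y=\log r$. By convexity, $N$ is nondecreasing and
$$\rho^{N(r)}e^{-V(\rho)}\le r^{N(r)}e^{-V(r)}\qquad\text{for all }\rho,r>0.\tag{6.1}$$

One direction combines the argument of [12] with a standard verification of Carleman's condition.

*Proof of Theorem 2.4,* b) ⇒ a). By Fubini's theorem,
$$\int_1^\infty N(r)r^{-2}dr=\int_1^\infty(V(r)-V(1))r^{-2}dr=\infty.$$
Let $r_m=\inf\{r\ge1:N(r)\ge m\}$. These numbers are finite and nondecreasing, and
$$\sum_{m\ge1}\frac1{r_m}=\int_1^\infty\lfloor N(r)\rfloor r^{-2}dr=\infty.$$
The function $r^me^{-V(r)}$ is nonincreasing on $[r_m,\infty)$. Also $r^ne^{-V(r)}\le C$, because the density is radially nonincreasing. With $m=k+n+1$, this gives
$$\mathbb E\|Y\|_2^k\le r_m^k+\omega\,r_m^me^{-V(r_m)}\int_{r_m}^\infty r^{-2}dr\le Cr_m^k.$$
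Hence $\sum_k(\mathbb E\|Y\|_2^{2k})^{-1/(2k)}=\infty$. By Carleman's criterion, every marginal of $Y$ is determined by its moments. If $X$ is as in a), then (3.2) shows that $X$ and $Y$ have the same moment tensors. So all their marginals agree, and $X\overset d=Y$. ∎

For the converse, we apply the cancellation identity to a function with infinitely many vanishing moments.

*Proof of Theorem 2.4,* a) ⇒ b). Assume that $\int_1^\infty V(r)r^{-2}dr<\infty$. We construct a counterexample to a).

**The starting function.** Put $W(r)=V(e^2r)-V(0)+\sqrt r$ and $\rho_m=\inf\{r\ge1:W(r)\ge m\}$. Then
$$\sum_{m\ge1}\frac1{\rho_m}\le\int_1^\infty W(r)r^{-2}dr<\infty.$$
Following Ingham [5], let
$$h(x)=\prod_{m\ge1}\frac{\sin(ex/\rho_m)}{ex/\rho_m}.$$
This is the characteristic function of a symmetric random variable bounded by $M=e\sum_m1/\rho_m$. In particular, all its derivatives are bounded. For $|x|\ge1$, at least $\lfloor W(|x|)\rfloor$ factors have modulus at most $1/e$. Hence $|h(x)|\le Ce^{-W(|x|)}$ for all real $x$.

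Let $f(x)=h(x)^{n+4}\cos(\Lambda x)$ with $\Lambda>(n+4)M$. This function is even, and $f(0)=1$. Its derivatives of order at most $n+3$ are bounded by $C|h|$. Its Fourier transform vanishes near $0$, so all its moments vanish.

Set $u(r)=r^{n+1}f(r)$ and $\ell_0=4$. Then $\tilde u(z)=\int_0^\infty f(r)r^{z+3n/2}dr$ is holomorphic for $\sigma>-3n/2-1$. For every $j$,
$$\tilde u(a_j)=\int_0^\infty f(r)\,r^{\ell_j+2n}dr=0,$$
because the exponent is even. Write $\mu=\sigma+n/2$. For $\mu\ge0$, integrating by parts $n+3$ times gives
$$|\tilde u(z)|\le\frac C{(1+|z|)^{n+3}}\int_0^\infty\rho^{\mu+2n+3}e^{-V(e^2\rho)-\sqrt\rho}\,d\rho,\tag{6.2}$$
with $C$ independent of $z$. So Lemma 3.3 applies for every $J$, and we may also use (3.4) on the line $\mu=0$.

**The envelope.** Let $S(r)=\sum_{j\ge0}\|H_{\ell_j}\|_\infty|u_j(r)|$. Suppose that $\mu=0$, or that $\mu\ge0$ and $\mu-n$ is an odd integer. Then $|\sigma-a_m|\ge1$ for all $m$. Lemma 3.1, Lemma 3.4 a) with $\kappa=n$, and (6.2) give
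$$S(r)\le Ce^{2\mu}r^{-\mu}\int_0^\infty\rho^{\mu+2n+3}e^{-V(e^2\rho)-\sqrt\rho}\,d\rho.$$
For $r\le1$, take $\mu=0$ to get $S(r)\le C$. For $r\ge1$, write $N=N(r)$ and take a permitted $\mu\in[N,N+2]$. By (6.1), we have $\rho^Ne^{-V(e^2\rho)}\le e^{-2N}r^Ne^{-V(r)}$, so
$$S(r)\le Ce^{2(\mu-N)}r^{N-\mu}e^{-V(r)}\int_0^\infty(1+\rho)^{2n+5}e^{-\sqrt\rho}\,d\rho.$$
In both cases,
$$S(r)\le Ce^{-V(r)}.\tag{6.3}$$

**Passing to the limit.** By (6.3), the series $w=\sum_{j\ge0}u_jH_{\ell_j}$ converges in $L^1(\mathbb R^n)$ to a balanced function with $|w(x)|\le Ce^{-V(\|x\|_2)}$. It is nonzero, because its coefficient along $H_{\ell_0}$ is $u$.

On the line $\mu=0$, Lemma 3.4 a) shows that $|Q_J|\le1$ and $Q_J\to0$ pointwise. By dominated convergence, $U_J(r)\to0$ for every $r>0$. We also have $|U_J|\le S$ and $\|H_{\ell_J}\|_{L^1(S^{n-1})}\le1$. A second use of dominated convergence gives $\|U_JH_{\ell_J}\|_1\to0$. Letting $J\to\infty$ in (3.5), we conclude that
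$$B(w)=0.$$
For small $c>0$, let $X$ have density $e^{-V(\|x\|_2)}+cw(x)$. This density is between $\frac12$ and $\frac32$ times that of $Y$, and differs from it. By (3.1), $X$ has the same norm and dot product laws as $Y$. ∎

## 7 Discussion

Theorems 2.2 and 2.4 show that, in the worst case, the moment argument of [12, 13] already extracts all that the two laws can give. With $k$ vanishing moments, the cancellation identity reduces the change in the dot product law to $e^{-ck}$. With infinitely many, it removes the change entirely.

Corollary 2.3 concerns tests that sample the two scalar laws separately. It does not cover tests that use their joint law or the full Gram matrix of a sample. Nor does it cover the matrices in Reweighted PCA, which also use the directions of the data.

### 7.1 Questions

The examples in Theorem 2.1 are small perturbations of the gaussian, while the one in Remark 4.2 lives on a line. Can an isotropic vector with the gaussian dot product law be singular with respect to Lebesgue measure?

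The test function in Lemma 5.4 depends on two coordinates. Theorem 2.2 a) also controls one-dimensional marginals, but we have not shown that its rate is optimal for them in fixed dimension.

## A Details for Section 3

*Proof of Lemma 3.1.* For $\theta'$ uniform on the sphere, write $\theta_1'+i\theta_2'=\rho e^{i\phi}$. The angle $\phi$ is uniform and independent of $\rho$. Since $\mathbb E\rho^\zeta=\mathbb E\|g_2\|_2^\zeta/\mathbb E\|g_n\|_2^\zeta$ for $\operatorname{Re}\zeta\ge0$, we have
$$\mathbb E\rho^{\zeta+2}=\frac{\zeta+2}{\zeta+n}\,\mathbb E\rho^\zeta.\tag{A.1}$$
Taking $H=H_\ell$ and $\theta=e_1$ in (3.3) gives
$$\lambda_\ell(s)=I_\ell\,\mathbb E\rho^{s+\ell},\qquad I_\ell=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^s\phi\,\cos(\ell\phi)\,d\phi.$$
The function $2\cos^{s+1}\phi\,\sin((\ell+1)\phi)$ vanishes at $\pm\pi/2$, and its derivative is
$$\cos^s\phi\,\big[(\ell-s)\cos(\ell\phi)+(s+\ell+2)\cos((\ell+2)\phi)\big].$$
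Hence $(s+\ell+2)I_{\ell+2}=(s-\ell)I_\ell$. Together with (A.1), this proves the recursion. Finally, for $\ell>0$,
$$\|H_\ell\|_\infty^2=\frac2{\mathbb E\rho^{2\ell}}=2\prod_{m=0}^{\ell-1}\frac{2m+n}{2m+2}\le C_n\ell^{n/2}.\qquad∎$$

*Proof of Lemma 3.4.* For a), note that
$$\Big|\frac z{z-a_m}\Big|^2=\frac{\sigma^2+t^2}{(\sigma-a_m)^2+t^2}\le\max\Big\{1,\frac{\sigma_+}{|\sigma-a_m|}\Big\}^2.$$
On each side of $\sigma$, the successive distances $|\sigma-a_m|$ are at least $1,2,3,\dots$. So any product of distinct factors $z/(z-a_m)$ has modulus at most $(\sup_{j\ge0}\sigma_+^j/j!)^2\le e^{2\sigma_+}$.

If $m\ge2|z|$, then $a_m\ge4|z|$, and the $m$-th factor has modulus at most $1/2$. The product $Q_j$ contains at least $j-2|z|-1$ such factors. This proves the bound on $Q_j$. The bound on the sum follows from $|q_j|\le|Q_j|+|Q_{j-1}|$.

For b), we have $|z-a_m|^2=|z|^2-2\sigma a_m+a_m^2\ge|z|^2+a_m^2/2$. ∎

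## B Details for Section 5

*Proof of Lemma 5.1.* Since $b$ is odd, $u(r)=\frac1{2i}\int_{\mathbb R}b(\xi)e^{ir\xi}d\xi$. The function $b$ vanishes to order $k$ at $0$, so $\int_{\mathbb R}u(r)r^adr=0$ for integers $0\le a<k$. For odd $a$ the integrand is even, which proves a).

On $(0,\infty)$ we have $(\log b)''\le-1$, and $\log b$ attains its maximum $0$ at $\tau$. Thus
$$0\le b(\xi)\le e^{-(\xi-\tau)^2/2}\qquad(\xi\ge0).\tag{B.1}$$
Also $b(\tau+x)\to e^{-x^2}$ pointwise as $k\to\infty$. By (B.1), the functions $b(\tau+x)1_{\{x>-\tau\}}$ converge in $L^1$. Part b) follows from
$$u(r)=\operatorname{Im}\Big(e^{i\tau r}\int_{-\tau}^\infty b(\tau+x)e^{irx}dx\Big).$$

For c), evaluate $u$ at $x+iy$ and move the line of integration to $\mathbb R+i\eta$, where $\eta=x/2$. With $\rho=(\xi^2+\eta^2)^{1/2}$, we have
$$|b(\xi+i\eta)|=b(\rho)e^{\eta^2},\qquad|e^{i(x+iy)(\xi+i\eta)}|=e^{-x\eta-y\xi}.$$
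Moreover, $-y\xi\le|y|\rho\le\tau|y|+y^2+(\rho-\tau)^2/4$. Using (B.1) and $\big|\rho-|\xi|\big|\le|\eta|$, we obtain
$$|u(x+iy)|\le e^{-x^2/4+y^2+\tau|y|}\int_{\mathbb R}e^{-(\rho-\tau)^2/4}d\xi\le C(1+|x|)\,e^{-x^2/4+y^2+\tau|y|}.$$
If $x+iy=re^{i\phi}$ with $|\phi|\le1/10$, then $-x^2/4+y^2\le-0.23r^2$ and $\tau|y|\le r^2/16+4k\phi^2$. This proves c).

By c), we may rotate the ray of integration in the definition of $\tilde u$ through the angle $\phi$. This gives the identity in d). Since $|e^{i\phi(z+1)}|=e^{-\phi t}$, the bound in d) follows by giving $\phi$ the sign of $t$. ∎
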